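# A Direct Proof of the Learnability Theorem for Well-Founded Grammars

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of Muresan's theorem that Well-Founded Grammars (WFGs) can be learned from a representative set of positive examples. The proof rests on one observation: among the rules not yet learned, one with the shallowest example can always be generalized. It needs neither the lattice structure of the search space nor the correctness of chain recovery. The same argument determines exactly which runs of the learner succeed when non-terminal separability is not assumed.

## 1 Introduction

Few grammar formalisms for deep linguistic processing come with a guarantee of learnability. Lexicalized Well-Founded Grammars were designed to have one (Muresan, 2006; Muresan and Rambow, 2007; Muresan, 2011). Muresan (2012) states the guarantee for their context-free backbone, the WFGs. Her Learnability Theorem says that an algorithm called `Top` recovers a conformal grammar from a representative set and a generalization set. Unambiguity and non-terminal separability (Boasson and Sénizergues, 1985; Clark, 2006) are standing assumptions, made in her Section 1 and footnote 2.

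Her proof first makes the search space a complete lattice. It then argues that a preprocessing phase recovers all chains of unary rules, and deduces that *every* rule can afterwards be generalized in a determinate way. We know of no proof that takes another route.

In this paper, we show that these three stages can be dropped. The algorithm keeps going as long as it has *one* determinate step, and a minimal unlearned rule always supplies one. We prove the theorem for the original algorithm, with its choices made in any order. We also prove two points that the published argument only asserts: the learner stays in the search space, and it cannot stop below the top.

Viewing a hypothesis as a cut through a parse tree, and ordering rules by the simplicity of their examples, are Muresan's ideas. Her generalization and specialization steps are instances of folding and unfolding (Burstall and Darlington, 1977). Our contribution is the argument in Lemmas 1 and 2, the characterization of successful runs, and an example showing that separability cannot simply be omitted.

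## 2 Well-Founded Grammars

**Definition 1.** *A WFG is a context-free grammar $G$ with terminals $\Sigma$, nonterminals $N_G$, start symbol $S$ and rules $P_\Sigma\cup P_G$, such that:*

1. *The lexical rules $P_\Sigma$ have the form $X\to a$ with $a\in\Sigma$. Their left-hand sides are the preterminals.*
2. *The rules of $P_G$ have the form $A\to\beta$, where $A$ is not a preterminal and $\beta\in N_G^+$. There is no cycle $A\Rightarrow^+A$.*
3. *$N_G$ has a partial order with greatest element $S$. In each rule of $P_G$, the left-hand side is comparable with the symbols on the right. Each nonterminal other than a preterminal has a rule whose right-hand symbols all lie strictly below it.*

We use item 3 only through its consequence that every nonterminal derives a terminal string. The learner is given $P_\Sigma$, so from now on "rule" means a non-lexical rule.

We fix a target grammar $G$ and write each $r\in P_G$ as $A_r\to\beta_r$. The symbol $\Rightarrow$ always denotes derivation **in $G$**. An arbitrary rule $A\to\alpha$ is **valid** if $A\Rightarrow^*\alpha$. An *observable* is a pair $\langle w,A\rangle$ with $w\in\Sigma^+$ and $A\Rightarrow^*w$, and $A$ is its *category*.

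### 2.1 Properties and Assumptions for WFG Learning

We recall the learning model and record two elementary facts, (U) and (R).

**1) Unambiguity.** Each observable has exactly one parse tree. (When all nonterminals are reachable from $S$, this is ordinary unambiguity.) Consequently:

> **(U)** All derivations $A\Rightarrow^*\gamma$ with the same $A$ and $\gamma$ have the same tree.

Indeed, attaching the same terminal subtrees to the leaves of two different trees would give two parses of one observable.

**2) Non-terminal Separability (NTS).** $G$ is NTS if $A\Rightarrow^*\alpha\beta\gamma$ and $B\Rightarrow^*\beta$ imply $A\Rightarrow^*\alpha B\gamma$. We assume this property only where we say so.

**3) Representative Set.** The **rank** of $r\in P_G$ is the least height of a parse tree with $r$ at its root. A representative set $E_R$ consists of one observable $\langle w_r,A_r\rangle$ for each $r$, whose tree has $r$ at its root and attains this height.¹ Proper subtrees have smaller height, so:

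> **(R)** Every rule used in a derivation $\beta_r\Rightarrow^*w_r$ has smaller rank than $r$.

**4) Generalization and Specialization.** A generalization step, or **fold**, replaces a rule $A\to\alpha\beta\gamma$ of a grammar by $A\to\alpha B\gamma$, where $B\to\beta$ is another rule of that grammar. It must be *$E_R$-parsing-preserving*: for some $\langle w,A\rangle\in E_R$, the old rule and the new rule both derive $w$, each in its own grammar.² A fold is valid if its new rule is valid. Whatever is derivable before a fold remains so afterwards, since the old rule can be simulated in two steps.

The reverse of a fold is a *specialization step*. The search space $\mathcal L$ consists of the grammars reachable from $G$ by zero or more specialization steps. Its top element $\top$ is, by definition, $G$.

**5) Conformal Property.** Let $E_{gen}\supseteq E_R$ be a finite set of observables of $G$. For a grammar $H$, let $\mathbb S(H)$ be the set of members of $E_{gen}$ that $H$ derives. For a rule $h$ of $H$, let $\mathbb S(h)$ be the set of those that $H$ derives with $h$ at the root. A fold is **increasing** if it strictly enlarges $\mathbb S$ of the folded rule.

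The unambiguous grammar $G$ is *conformal* w.r.t. $E_{gen}$ if it has no increasing fold (it is *normalized*) and the reverse of every specialization step within $\mathcal L$ is increasing.

### 2.2 Cut Grammars as Search Space

**Definition 2.** *A **cut grammar** $H$ consists of one rule $h_r=(A_r\to\alpha_r)$ for each $r\in P_G$, where $\alpha_r\in N_G^+$ and*
$$\beta_r\Rightarrow^*\alpha_r\Rightarrow^*w_r .$$
*Its distance $d(H)$ is the total number of steps in the derivations $\beta_r\Rightarrow^*\alpha_r$.*

By (U), the rules $h_r$ are distinct and $d(H)$ is well defined. The only cut grammar of distance $0$ is $G$.

**Lemma 1.** *Suppose that in a cut grammar a fold of $h_r$ by $h_q$ is valid. Then the result is a cut grammar of smaller distance, and $q$ has smaller rank than $r$.*

*Proof.* Let $\alpha_r=\alpha\,\alpha_q\gamma$, the new rule being $A_r\to\alpha A_q\gamma$. Since $h_q\ne h_r$, we have $\alpha A_q\gamma\neq A_r$. Validity therefore gives
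$$A_r\Rightarrow^+\alpha A_q\gamma\Rightarrow\alpha\beta_q\gamma\Rightarrow^*\alpha_r\Rightarrow^*w_r .$$
By (U), this derivation begins with $r$. Hence $\beta_r\Rightarrow^*\alpha A_q\gamma\Rightarrow^+\alpha_r\Rightarrow^*w_r$, which proves the first claim. This last derivation uses $q$, so (R) proves the second. □

**Lemma 2.** *Let $G$ be conformal. Every cut grammar $H$ belongs to $\mathcal L$. If $H\ne G$, some substring occurrence in a right-hand side of $H$ has exactly one valid fold, and that fold is increasing.*

*Proof.* We use induction on $d(H)$, the case $H=G$ being trivial. Choose $r$ of least rank with $h_r\ne r$, and single out the last step leading to $\alpha_r$:
$$\beta_r\Rightarrow^*\alpha A_q\gamma\Rightarrow\alpha\beta_q\gamma=\alpha_r\Rightarrow^*w_r .$$
By (R) and the choice of $r$, every rule used here appears unchanged in $H$ and is not $h_r$. So replacing $h_r$ by $A_r\to\alpha A_q\gamma$ preserves the parsing of $w_r$ and is a valid fold. By Lemma 1 and induction, its result lies in $\mathcal L$. Hence $H\in\mathcal L$, and the fold is increasing because $G$ is conformal.

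Suppose $h_p$ also gives a valid fold of this occurrence of $\beta_q$. By Lemma 1, $p$ has smaller rank than $r$, so $h_p=p$. Thus $A_r\Rightarrow^*\alpha A_p\gamma\Rightarrow\alpha_r$. In the unique tree for $A_r\Rightarrow^*\alpha_r$, the parent of the occurrence is then labelled both $A_p$ and $A_q$. So $p=q$. □

These two lemmas are all that Section 2.3 uses. We note in passing that they also yield the grammar lattice. The *top side* of $h_r$ is the part of the tree of $\langle w_r,A_r\rangle$ on or above the cut $\alpha_r$. Muresan's operators $\curlyvee$ and $\curlywedge$ take, rule by rule, the intersection and the union of top sides.

**Theorem 1.** *For conformal $G$, the members of $\mathcal L$ are exactly the cut grammars, and they form a complete lattice under $\curlyvee$ and $\curlywedge$.*³

*Proof.* Specializing $h_r$ in a cut grammar gives a right-hand side that is derivable from $\beta_r$ and derives a representative example of category $A_r$. By (U), that example is $w_r$. So $\mathcal L$ contains only cut grammars, and by Lemma 2 it contains them all.

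The possible top sides are the sets of nonterminal nodes that contain the children of the root and are closed under parents and siblings. There are finitely many, and they are closed under intersection and union. □

### 2.3 Learnability Theorem

**Definition 3.** *An increasing fold is **determinate** if no other rule gives an increasing fold of the same occurrence.*

We restate Algorithms 1–3 of Muresan (2012) as one procedure. Rules are updated in place, and all choices are arbitrary.

**Algorithm 1** `Top`$(E_R,E_{gen})$

1. (`Bottom`) For each $\langle w,A\rangle\in E_R$, create a rule $A\to X_1\dots X_{|w|}$, where $X_i$ is a preterminal for the $i$-th letter of $w$.
2. (`Chains_Recovery`) While $E_R$ has an unmarked example $\langle w,A\rangle$, let $ch$ be the set of current rules that derive $w$, and mark the examples $\langle w,B\rangle$ for which $B$ is a left-hand side in $ch$. Then, while $|ch|>1$:
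   - (`MinRule`) Choose $m\in ch$ that has no increasing fold by another rule of $ch$. If there is none, stop with failure.
   - Remove $m$ from $ch$. Apply increasing folds by $m$ to the rules whose left-hand side is still a left-hand side in $ch$.
3. While there is a determinate fold, apply one. Return the resulting grammar.

The loops of step 2 are finite. Each inner pass shrinks $ch$, and each outer pass marks the chosen example, which remains derivable after any folds.

**Definition 4.** *A run is **sound** if every rule it creates is valid and, should it stop, every increasing fold available at that moment is valid.*

The first assertion below is Muresan's theorem, with her standing assumptions written out. The second extends it.

**Theorem 2 (Learnability Theorem).** *Let $G$ be a WFG conformal w.r.t. $E_{gen}$, and let $E_R\subseteq E_{gen}$ be a representative set of $G$. If $G$ is NTS, every run of `Top`$(E_R,E_{gen})$ returns $\top=G$, and $\mathbb S(\top)=E_{gen}$. Whether or not $G$ is NTS, a run returns $G$ if and only if it is sound.*

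*Proof.* Consider a sound run. Each rule $A_r\to\alpha_r$ of step 1 satisfies $A_r\Rightarrow^+\alpha_r\Rightarrow^*w_r$, and by (U) this derivation begins with $r$. So step 1 builds a cut grammar, $\bot$. By Lemma 1, the run stays among cut grammars and makes at most $d(\bot)$ folds. It therefore stops at a cut grammar $H$, all of whose increasing folds are valid.

It has not stopped in `MinRule`, because by Lemma 1 a rule $h_r\in ch$ with $r$ of least rank has no valid fold by another rule of $ch$. So it has finished step 3, and $H$ has no determinate fold. If $H\neq G$, the fold of Lemma 2 would be determinate. Hence $H=G$, and $\mathbb S(G)=E_{gen}$ since $E_{gen}$ consists of observables of $G$.

Conversely, suppose a run returns $G$. Folds preserve derivability, so every rule it created is valid. Since $G$ has no increasing fold, the run is sound.

Finally, let $G$ be NTS. A rule of step 1 is obtained from $A\Rightarrow^*w$ by replacing letters with nonterminals that derive them, so it is valid. A fold of a valid rule by a valid rule is valid, directly by the NTS condition. So every run is sound. □

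The second assertion matters for grammars with chains. An NTS WFG has no unary rules (note 1), so the grammar of mathematical expressions in Muresan (2012) is not literally NTS. For such grammars, her argument relies on the premise that `Bottom` builds $\bot$ and that increasing folds do not leave $\mathcal L$. Whenever that premise holds, all runs are sound, and Theorem 2 applies with chains present. Theorem 2 also covers runs that follow a prescribed direction of generalization. Since soundness is necessary as well as sufficient, no case in which `Top` recovers its target is left out.

Conformality alone does not suffice. Let each lower-case letter also stand for its own preterminal, and take the unambiguous WFG
$$S\to Az\mid Cz\mid zB,\qquad A\to a\mid b,\qquad B\to b\mid c,\qquad C\to c\mid d .$$
Let $E_{gen}$ be all twelve observables of $S,A,B,C$. Let $E_R$ consist of the six with one letter, together with $\langle bz,S\rangle$, $\langle cz,S\rangle$ and $\langle zb,S\rangle$.

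The only folds of this grammar produce $A\to B$, $B\to A$, $B\to C$ or $C\to B$, and none is increasing. The three possible rule specializations lose $az$, $dz$ and $zc$ respectively. So the grammar is conformal.

Step 1 creates $S\to bz\mid cz\mid zb$ and the six one-letter rules, and step 2 changes nothing. The $b$ in $S\to bz$ has increasing folds to both $A$ and $B$. The $c$ in $S\to cz$ has increasing folds to both $B$ and $C$. Neither rule is ever generalized, so every run misses $az$ and $dz$.

## 3 Conclusions

We derived the Learnability Theorem for WFGs from two facts: parse trees are unique, and below its root the tree of a representative example uses only rules of smaller rank. Every valid fold brings the learner closer to the target, and an unlearned rule of least rank always offers such a fold. Non-terminal separability serves only to guarantee validity. The lattice is a by-product, and chain recovery need only be harmless.

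## Notes

¹ Muresan measures examples by their *ground derivation length*, which equals the height for an NTS WFG. In such a grammar, if $A$ and $B$ derive a common string, then $A\Rightarrow^*B\Rightarrow^*A$, so $A=B$. Hence there are no unary rules, and each derivable string has one category and one tree. Outside the NTS case, we measure the tree of the given category.

² One may require instead that all of $E_R$ remain derivable. The proof of Theorem 2 is unaffected, since every grammar it meets arises from step 1 by folds and so derives all of $E_R$.

³ This lattice is ordered by reverse inclusion of top sides. That order extends the specialization relation, which Muresan (2012) uses as the lattice order, and it can be strictly larger. For example, once $B\to Cy$ has been specialized to $B\to xxy$, it can no longer be used to specialize $S\to Bz$ to $S\to Cyz$. Both orders have top element $G$.
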